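# Identifying groups of correlated variables through convex penalties: a worst-case threshold for false discoveries

Claude

*Autonomous unpublished manuscript*

## Abstract

Norms such as SLOPE and the smoothed ordered weighted ℓ₁-norm (SOWL) aim to identify the relevant variables and to learn the model in one convex program. Their finite-sample false discovery guarantees assume an orthogonal design. We determine, up to an absolute constant, the worst-case false discovery proportion (FDP) that convex penalties can reach on correlated designs without an exponentially large error.

Consider least squares with unit Gaussian noise and $k$ active groups. Suppose the Gram matrix is within $\rho<1$ of the identity in operator norm once each group is orthonormalized. For large $\rho^2k$ we construct one such design, of size polynomial in $k$ for fixed $\rho$, on which every convex penalty fails for some arbitrarily strong sparse signal. With high probability, each point of the regularization path has FDP at least $\rho^2/500$ or prediction error at least $e^{\rho^2k/500}$. The penalty may be tailored to the design, and its multiplier may be chosen by an oracle.

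Conversely, for strong signals the group Lasso attains every FDP level above $\rho^2$ at the usual error rate. A whitened SOWL norm shows that the exponent has the right order when $\rho$ is bounded away from 1. On a second, exponentially large design, with strongly correlated pairs and bounded condition number, the FDP floor is $1/8$.

## 1 Introduction

Regression with correlated predictors poses two tasks: finding the groups of variables that matter, and estimating their coefficients. Given $y=Xw^*+\varepsilon$ with $X\in\mathbb R^{n\times d}$ and $\varepsilon\sim\mathcal N(0,I_n)$, a popular approach to both is

$$\min_{w\in\mathbb R^d}\ \tfrac12\|Xw-y\|_2^2+\lambda\,\Omega(w).\tag{1}$$

Sankaran, Bach and Bhattacharyya [1] asked for a norm $\Omega$ that performs the two tasks simultaneously, and proposed SOWL. Their support recovery theorem needs an irrepresentability condition, and their bound on the false discovery rate needs $X^\top X=I_d$. They left the choice of the best penalty open.

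One might hope that a penalty adapted to $X$ could keep the fraction of false groups small on any well-conditioned design. We show that this is impossible, and we locate the threshold. The contributions are as follows.

1. We reduce the study of an arbitrary convex penalty, along its whole regularization path, to a game on the faces of a convex set (Proposition 3.2).
2. For large $\rho^2k$, we give a design with between-group correlation at most $\rho$ on which every convex penalty has, for some sparse signal, FDP at least $\rho^2/500$ or error at least $e^{\rho^2k/500}$ (Theorem 5.1). This is the main result.
3. With strongly correlated pairs and exponentially many variables, the floor rises to $1/8$, above the customary levels $0.05$ and $0.1$ (Theorem 5.2).
4. We prove upper bounds of matching order (Theorems 5.3 and 5.4). For fixed $\rho$, the worst-case price of an FDP level $q$ is a constant factor in the error if $q>\rho^2$, and a factor $e^{\Theta(k)}$ if $q<\rho^2/500$ (Corollary 5.5).

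**Notations.** The $d=pm$ variables form $p$ known groups of size $m$, and $m=1$ is ordinary variable selection. The columns $X_g$ of a group are linearly independent but may be arbitrarily strongly correlated. A change of basis inside a group preserves the fitted values, the active groups and the class of convex penalties. We therefore assume $X_g^\top X_g=I_m$.

We call $X$ a *$\rho$-design* if $\|X^\top X-I_d\|_{\rm op}\le\rho<1$. Let $\mathrm{act}(w)=\{g:w_g\ne0\}$. A vector is *$(k,\beta)$-sparse* if it has at most $k$ active groups, each with $\|w_g\|_2\ge\beta$. Put

$$\mathrm{FDP}(w)=\frac{|\mathrm{act}(w)\setminus\mathrm{act}(w^*)|}{\max(1,|\mathrm{act}(w)|)},\qquad \mathrm{err}(w)=\|X(w-w^*)\|_2 .$$

A *convex penalty* is a proper convex function $\Omega:\mathbb R^d\to\mathbb R\cup\{+\infty\}$. It may depend on $X$, $k$, $\beta$ and the groups, but not on $y$. Its *path* $\mathcal P(y)$ is the set of all minimizers of (1) for all $\lambda>0$. We write $x_j$ for a column of $X$, and $P_A$ for the orthogonal projection onto the span of the groups in $A$. The letters $c,C$ without subscripts denote positive absolute constants.

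## 2 Related Work: SOWL, SLOPE, and the Lasso path

OSCAR and OWL [2, 3] tie the coefficients of correlated variables, and SOWL [1] relaxes these ties. SLOPE and group SLOPE control the false discovery rate when the variables, or the groups, are orthogonal [4, 5].

The closest earlier result is due to Su, Bogdan and Candès [6]. For independent Gaussian columns and linear sparsity, they prove that high power and low FDP cannot hold together anywhere on the Lasso path. Bu et al. [7] study the corresponding trade-off for SLOPE. Our lower bound uses the mechanism identified in [6], in which the shrinkage of true coefficients leaks onto null variables. Those papers give sharp curves for specific penalties and typical signals. We treat worst-case signals and all convex penalties, including those built to cancel the leak.

**Other bounds.** Irrepresentability conditions [8, 9] decide whether a given penalty recovers a given support exactly. They neither count the false discoveries nor exclude a better penalty. Lower bounds for classes of penalties concern prediction with separable penalties [10], or estimation under Gaussian and rotationally invariant designs [11, 12]. Our large-signal limit is related to the large signal bias of Bellec [13].

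Bounds on the size of the Lasso support in terms of eigenvalues go back to Zhang and Huang [14]. Theorem 5.3 is a bound of that kind, with an explicit constant, for the cluster group Lasso [15]. The norm in Theorem 5.4 is the ℓ₂-relaxation of Obozinski and Bach [16], taken in the geometry of $X$. Nonconvex penalties can avoid irrepresentability conditions [17] and are outside our lower bounds.

## 3 Convex penalties and false discoveries: A geometric perspective

For very strong signals, the subgradients of a penalty are governed by one convex set. Giving the coefficients successively smaller scales selects successively smaller faces of that set, as in lexicographic differentiation [18].

**Definition 3.1.** A *slope set* is a compact convex set $B\subset\mathbb R^d$ with $\max_{s\in B}\|s\|_\infty=1$. Start from $F=B$. To *activate* variable $j$ with sign $\sigma$ is to replace $F$ by the subset of $F$ on which $\sigma s_j$ is largest. A *play* is a finite sequence of activations of distinct variables, the first of which, the *anchor*, satisfies $\max_B\sigma s_j=1$. We write $J$ for the activated variables and $F$ for the final set.

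**Proposition 3.2.** *Every finite convex $\Omega$ has a slope set $B$ with the following property. For every play and all $\beta,r,\eta>0$, there is a $w^*$ with support $J$ and $\min_{j\in J}|w_j^*|\ge\beta$ such that, whenever $\|w-w^*\|_1\le r$, every subgradient of $\Omega$ at $w$ equals $\theta s$ for some $\theta\ge0$ and some $s$ within sup-distance $\eta$ of $F$.*

*Proof.* See Supplement A. □

Given a play and $t>0$, call $b\ne0$ a *certificate of level $t$* if $X^\top Xb$ vanishes on every group that meets $J$, and

$$\max_{s\in F}\langle b,s\rangle\le t\,\|Xb\|_2 .$$

Its *footprint* is $\mathrm{act}(X^\top Xb)$. It *fires* if $\langle Xb,\varepsilon\rangle>\|Xb\|_2/100$, which has probability above $0.496$.

**Corollary 3.3.** *Let $X$ have full column rank, and let $\Omega$ and $B$ be as above. Fix a play with anchor $a$, finitely many certificates of level $t$, and $\beta,r>0$ with $rt\le10^{-3}$. There is a $(|J|,\beta)$-sparse $w^*$ for which the following holds whenever $|\langle x_a,\varepsilon\rangle|\le r$. Every $\hat w\in\mathcal P(y)$ with $\mathrm{err}(\hat w)\le r$ selects a false group in the footprint of each certificate that fires.*

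*Proof.* See Supplement A. □

### 3.1 Examples

1. For the ℓ₁-norm, $B$ is the cube. An activation fixes one coordinate at $\pm1$ and leaves the others free.
2. For SOWL with weights $1=c_1\ge c_2\ge\cdots$, the set $B$ is given by $\|s_A\|_2^2\le c_1+\dots+c_{|A|}$ for all $A$. The $i$-th activation fixes a coordinate at $\pm\sqrt{c_i}$ and caps the inactive ones at $\sqrt{c_{i+1}}$.

**Discussion.** A general penalty can evade any one violation of irrepresentability by lowering the slopes of the variables that cause it. Those variables then become easier to select falsely. In the designs below, each evasion creates two new targets. The number of activations per certificate therefore stays bounded, however long the penalty keeps evading.

## 4 Hard designs - Definition and Properties

### 4.1 The layered design

**Definition 4.1.** Let $\rho\in(0,1)$ and $\rho^2k\ge72$. Let $D$ be the power of two in $[36/\rho^2,72/\rho^2)$, and let $H$ be a $D\times D$ Hadamard matrix. Put

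$$\delta=\frac{\rho}{2\sqrt D},\qquad N=\lfloor\rho^2k/72\rfloor,\qquad \nu=\lfloor\log_2k\rfloor+1 .$$

A component has vertices $(l,\omega)$, where $0\le l\le N$ and $\omega$ is a word of length $\nu+1$ over $D$ letters. For letters $a,a'$ and a word $\omega'$ of length $\nu$, join $(l,a\omega')$ to $(l+1,\omega'a')$ with weight $\delta H_{aa'}$. Let $\Sigma$ be the identity plus the weighted adjacency matrix of $N+1$ disjoint components. A *layered design* is any $X$ with $X^\top X=\Sigma\otimes I_m$.

**Proposition 4.2.** *A layered design is a $\rho$-design with $p\le k^{C\log(2/\rho)}$. Every slope set has a play with at most $k$ activations and $N$ certificates of level $(4/5)^N$. Their images $Xb$ are mutually orthogonal, and each group lies in at most three footprints.*

*Proof.* See Supplement B. □

### 4.2 The paired design

**Definition 4.3.** Let $m=1$, $k\ge200$, $N=\lfloor k/4\rfloor$ and $L=\lceil N/10\rceil$. Start from $N+1$ *pairs* of variables at depth $0$. Each member of a pair at depth $l<L$ has two *relay* variables below it, and each relay has one pair of depth $l+1$ below it. A *paired design* has unit columns with these inner products:

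- $255/256$ between the members of a pair;
- $1/64$ between a member and each relay below it;
- $1/2$ between a relay and each member of the pair below it;
- $0$ otherwise.

**Proposition 4.4.** *This Gram matrix has its spectrum in $[1/512,\,2.53]$. Every slope set has a play with $N$ certificates of level $2^{-L}$ whose images are mutually orthogonal. The certificates can be given weights $2$ or $3$, of total $W$, so that $|J|\le W+L$. A footprint meets at most one other footprint, and in that case both certificates have weight $2$.*

*Proof.* See Supplement C. □

## 5 Regularization with convex penalties

### 5.1 A floor on false discoveries

**Theorem 5.1.** *Let $\rho\in(0,1)$, $m\ge1$ and $\rho^2k\ge C$, and let $X$ be a layered design. For every convex penalty and every $\beta>0$ there is a $(k,\beta)$-sparse $w^*$ such that, with probability at least $1-2e^{-c\rho^2k}$, every $\hat w\in\mathcal P(y)$ satisfies*

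$$\mathrm{FDP}(\hat w)\ge\frac{\rho^2}{500}\qquad\text{or}\qquad\mathrm{err}(\hat w)\ge e^{\rho^2k/500}.$$

**Theorem 5.2.** *Let $k\ge C$, and let $X$ be a paired design. Then $d\le2^{k/10}$, and $X^\top X$ has condition number at most $1300$. For every convex penalty and every $\beta>0$ there is a $(k,\beta)$-sparse $w^*$ such that, with probability at least $1-2e^{-ck}$, every $\hat w\in\mathcal P(y)$ satisfies*

$$\mathrm{FDP}(\hat w)\ge\tfrac18\qquad\text{or}\qquad\mathrm{err}(\hat w)\ge e^{k/60}.$$

*Proof.* Both theorems are proved in Supplement D. □

**Remarks**

1. The theorems cover the whole path, so they apply to every rule for choosing $\lambda$. By Markov's inequality, a rule with mean error at most $\frac14e^{\rho^2k/500}$ at the signal of Theorem 5.1 has false discovery rate at least $\rho^2/1000$ there.
2. The problems are statistically easy. Both designs are well conditioned, so for large $\beta$ thresholded least squares finds the exact support with high probability. Refitting then gives error of order $\sqrt{km}$.
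3. The signal depends on the penalty. Its coefficients lie on widely separated scales, and we give no upper bound on their size.
4. The loss is least squares, and only the multiplier may depend on $y$. Procedures that choose the shape of $\Omega$ from $y$, such as the adaptive Lasso, are not covered.

### 5.2 The group Lasso and whitened SOWL

Fix $\alpha\in(0,1)$ and put $\tau=\sqrt m+\sqrt{2\log(3p/\alpha)}$. The usual error rate for $k$ active groups is $\tau\sqrt k$.

**Theorem 5.3.** *Let $X$ be a $\rho$-design and $\eta\in(0,1)$. Take $\Omega(w)=\sum_g\|w_g\|_2$ and $\lambda=\tau/\eta$. If $w^*$ is $(k,\beta)$-sparse with $\beta>2\lambda\sqrt k/(1-\rho)$, then with probability at least $1-\alpha$ every true group is selected, and*

$$\mathrm{FDP}(\hat w)\le(\rho+2\eta)^2,\qquad \mathrm{err}(\hat w)\le2\lambda\sqrt{k/(1-\rho)}.$$

*Proof.* See Supplement E. □

To go below this level, put $\gamma=(1-\rho^2)k/(k+1)$, $c_j=\gamma^{\min(j-1,k)}$ and $f(j)=c_1+\dots+c_j$. Define the *whitened SOWL* norm

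$$\Omega_{\mathcal W}(w)=\min\Big\{\sum_{A\ne\emptyset}\sqrt{f(|A|)}\,\|Xw^A\|_2\ :\ \sum_Aw^A=w,\ \mathrm{act}(w^A)\subseteq A\Big\}.$$

For $m=1$ and $X^\top X=I_d$, this is SOWL with weights $c_j$.

**Theorem 5.4.** *Let $X$ be a $\rho$-design. Take $\Omega=\Omega_{\mathcal W}$ and $\lambda^2=\tau^2\gamma^{-k}(1+k\rho^2)/(1-\rho^2)$. If $w^*$ has at most $k$ active groups, then with probability at least $1-\alpha$,*

$$\mathrm{FDP}(\hat w)=0,\qquad\mathrm{err}(\hat w)\le4\tau\sqrt k\,(1-\rho^2)^{-(k+1)/2}.$$

*Proof.* See Supplement F. □

### 5.3 The threshold

Fix $\rho\in(0,1)$, $m$ and $\alpha=1/2$. Call $r$ *attainable at level $q$* on $X$ if some convex penalty and some finite $\beta$ have the following property. For every $(k,\beta)$-sparse $w^*$, with probability at least $1/2$, the path contains a point with FDP at most $q$ and error at most $r\tau\sqrt k$. Let $r_k(q)$ be the supremum, over $\rho$-designs, of the infimum of the attainable values.

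**Corollary 5.5.** *If $\rho^2<q\le1$, then for all $k$,*

$$r_k(q)\le\frac{4}{(\sqrt q-\rho)\sqrt{1-\rho}}.$$

*If $0\le q<\rho^2/500$, then*

$$\frac{\rho^2}{500}\le\liminf_{k\to\infty}\frac{\log r_k(q)}k\le\limsup_{k\to\infty}\frac{\log r_k(q)}k\le\frac12\log\frac1{1-\rho^2}.$$

*Proof.* The first bound is Theorem 5.3 with $\eta=(\sqrt q-\rho)/2$. The others follow from Theorems 5.1 and 5.4, since $\tau\sqrt k=e^{o(k)}$ on the layered design. □

**Discussion.** Below the threshold, tolerating a number of false groups proportional to $k$ does not change the order of the exponent, compared with tolerating none. In the worst case, no convex penalty with subexponential error improves on the FDP of the group Lasso by more than an absolute factor.

## 6 Conclusions

For least squares with a convex penalty on $\rho$-designs, identification and learning are compatible down to an FDP of order $\rho^2$. Below that level, the worst-case error is exponential in the sparsity. The false discovery control that ordered norms offer under orthogonality therefore cannot be extended to all well-conditioned designs, at every level and with subexponential error, by any choice of norm.

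We have not determined the exact constant between $\rho^2/500$ and $\rho^2$, nor whether the floor tends to one as the condition number grows. We also give no efficient algorithm for whitened SOWL.

## Supplementary material

### A. Proofs of Proposition 3.2 and Corollary 3.3

Write $h_B(v)=\max_{s\in B}\langle s,v\rangle$. If $\Omega$ is constant, the proposition holds with $\theta=0$ and any slope set. Assume it is not constant, so that it is unbounded above.

*The slope set.* For a positive integer $R$, let

$$K_R=\{w:\Omega(w)\le\max_{j,\pm}\Omega(\pm Re_j)\}.$$

This closed convex set contains the ℓ₁-ball of radius $R$ and is not all of $\mathbb R^d$. Its polar is therefore different from $\{0\}$ and lies in $[-1/R,1/R]^d$. Choose $t_R\ge R$ so that $B_R=t_RK_R^\circ$ is a slope set. By the bipolar theorem, $K_R=\{h_{B_R}\le t_R\}$. By Blaschke selection, $B_R$ converges in Hausdorff distance to a slope set $B$ along a subsequence. We restrict $R$ to that subsequence.

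*A direction for the play.* Let $a_1,\dots,a_q$ be the signed basis vectors of the play, and let $U$ be the open $\eta$-neighbourhood of $F$. We claim that there is a $v=a_1+\sum_{i\ge2}\delta_ia_i$, with all $\delta_i>0$ and $\sum\delta_i<1$, whose maximizers over $B$ all lie in $U$.

We prove this for all compact convex sets by induction on $q$. The case $q=1$ is immediate. Let $F_1$ be the set after the first activation, and let $v'$ be the vector obtained for $F_1$ and $a_2,\dots,a_q$. Let $s_\delta$ maximize $\langle a_1+\delta v',\cdot\rangle$ over $B$. Comparison with the points of $F_1$ gives $\langle v',s_\delta\rangle\ge h_{F_1}(v')$. As $\delta\downarrow0$, every limit point of $s_\delta$ lies in $F_1$. It therefore maximizes $\langle v',\cdot\rangle$ over $F_1$ and lies in $U$. So $v=a_1+\delta v'$ works for small $\delta$.

The anchor gives $h_B(v)>0$. Rescale $v$ so that $h_B(v)=1$.

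*The signal.* For large $R$ put $w_R=(t_R+r+1)\,v/h_{B_R}(v)$. If $\|w-w_R\|_1\le r$, then $h_{B_R}(w)\ge t_R+1$, so $w\notin K_R$. Any $z\in\partial\Omega(w)$ then satisfies

$$\langle z,w'-w\rangle\le\Omega(w')-\Omega(w)<0\qquad\text{for all }w'\in K_R.$$

Taking $w'=0$ gives $\langle z,w\rangle>0$. Hence $s=t_Rz/\langle z,w\rangle$ lies in $B_R$, and $\langle s,w/t_R\rangle=1$.

As $R\to\infty$, we have $w/t_R\to v$ uniformly over these $w$. Every limit point of such vectors $s$ lies in $B$ and satisfies $\langle s,v\rangle=1$, so it lies in $U$. For large $R$, all these $s$ therefore lie in $U$, and the nonzero entries of $w_R$ exceed $\beta$ in absolute value. Take $w^*=w_R$. □

*Proof of Corollary 3.3.* Apply the proposition with an ℓ₁-radius that covers $\{\Delta:\|X\Delta\|_2\le r\}$. Take $\eta\le1/2$ so small that $\eta\|b\|_1\le t\|Xb\|_2$ for every certificate. With $\Delta=\hat w-w^*$, optimality in (1) gives

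$$X^\top(\varepsilon-X\Delta)=\theta s,\qquad\theta\ge0,$$

where $s$ is within $\eta$ of $F$. At the anchor $|s_a|\ge1/2$, so $\theta\le4r$. For each certificate,

$$\langle Xb,\varepsilon-X\Delta\rangle=\theta\langle b,s\rangle\le8rt\,\|Xb\|_2\le0.008\,\|Xb\|_2 .$$

If $b$ fires, then $\langle X^\top Xb,\Delta\rangle>0$. Since $w^*$ vanishes on the footprint, $\hat w$ is nonzero on some group in it. □

### B. Proof of Proposition 4.2

Up to permutations, the block of $\Sigma$ between consecutive layers is a direct sum of copies of $\delta H$. Its norm is $\delta\sqrt D=\rho/2$, so $\|\Sigma-I\|_{\rm op}\le\rho$. Also $p=(N+1)^2D^{\nu+1}\le k^{C\log(2/\rho)}$.

Put $M=\lceil5/(4\delta)\rceil$ and $t_l=(4/5)^l$. The bounds on $D$ give

$$M+1\le D/2,\qquad M+1\le24/\rho^2 .$$

Split the alphabet into two halves. Identify each vertex with the first variable of its group. The *key* of a vertex consists of its layer and its last $\nu$ letters.

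*Step 1: the play.* Activate an anchor. In each of the $N$ components that do not contain it, choose a root in layer $0$, with sign $+1$. Put these roots on a stack. We grow a forest of signed vertices, called *nodes*.

A node $u$ in layer $l$ is *cheap* if $\max_F\sigma_us_u\le t_l$ for the current $F$. Roots are cheap, and cheap nodes stay cheap because $F$ only shrinks. Repeat the following until $N$ *witnesses* have been declared.

1. Pop a node $u$. If it lies in layer $N$, declare it a witness and skip the remaining steps.
2. Choose one half of the alphabet, by the rule in Step 2. Create $M+1$ children of $u$, namely its neighbours in the next layer obtained by appending $M+1$ distinct letters of that half. Give a child $v$ the sign $\sigma_v=\sigma_u\operatorname{sign}\Sigma_{uv}$.
3. Examine the children one at a time. Activate each child that is not cheap when examined, with its sign.
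4. If at least two children remain inactive, push two of them and say that $u$ *branches*. Otherwise declare $u$ a witness. It then has at least $M$ active children.

The stack size is $N$ plus the number of branchings minus the number of witnesses, so the stack does not empty early. After the first pop it holds at most $N-1$ roots and $N+1$ other nodes. Before the last witness is declared, there have thus been at most $2N-1$ branchings. So at most $3N-1$ nodes are popped. The number of activations, and the number of nodes in any component, are at most

$$1+(3N-1)(M+1)\le k<2^\nu .$$

*Step 2: keeping the keys distinct.* This is an online tree embedding in the spirit of [19]. We use a potential of Erdős–Selfridge type [20], working within one component.

Let $u\ne v$ be nodes, with $v$ lying $i\ge0$ layers deeper than $u$. Say that $v$ *threatens* $u$ if appending some $i$ letters to the word of $u$ produces the key of $v$. Give this threat the weight $2^{-\min(i,\nu)}$. The *danger* of $u$ is the total weight of the existing nodes that threaten it.

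We maintain the following invariant. At its creation, and while it is on the stack, a node has danger at most $2^{-\nu}$ times the number of existing nodes. This holds for the root.

Suppose $u$ is popped. An existing node can threaten a new child only if it threatens $u$ from some distance $i\ge1$. If $i\le\nu$, the threat determines the first appended letter. It then concerns only one half of the alphabet, where its weight doubles. If $i>\nu$, it concerns both halves with unchanged weight. The totals for the two halves thus average to at most the danger of $u$, and we choose the half with the smaller total. Siblings end in different letters and do not threaten each other. So every child satisfies the invariant.

While a non-root node $u$ waits on the stack, all new nodes descend from its sibling. A descendant fewer than $\nu$ layers deeper still has that sibling's last letter in its key, so it does not threaten $u$. Any other descendant adds weight $2^{-\nu}$. The invariant is preserved.

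Every node thus has danger below $1$ at its creation. An equal key would contribute weight $1$, so all keys are distinct. In particular the nodes are distinct vertices. If a node $u$ is adjacent to a node $v$ in the next layer, then $u$ has the key of the parent of $v$, and so is that parent. Hence the only edges between nodes are those of the forest.

*Step 3: the certificates.* For a witness $u$ with set of active children $C_u$, put

$$b_u=\sigma_ue_u-\delta\sum_{v\in C_u}\sigma_ve_v .$$

Active nodes have no children and have inactive parents. So they are pairwise non-adjacent, and the active neighbours of $u$ are exactly $C_u$. By the choice of signs, $X^\top Xb_u$ vanishes on all active groups.

If $u$ lies in layer $l<N$, then on the final set $F$,

$$\langle b_u,s\rangle\le t_l-\delta M\,t_{l+1}\le0 .$$

If $l=N$, then $\langle b_u,s\rangle\le t_N$ and $\|Xb_u\|_2=1$. So every $b_u$ is a certificate of level $t_N$. The families $\{u\}\cup C_u$ are disjoint and have no edges between them, so the images $Xb_u$ are orthogonal.

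*Step 4: the footprints.* Let a vertex $j$ lie in the footprint of $b_u$. There are two cases.

In the first case, $j$ is adjacent to a member of $\{u\}\cup C_u$ in the layer before $j$. All neighbours of $j$ in that layer share one key, so at most one witness $u$ qualifies.

Otherwise $j=u$, or $j$ is adjacent to a member of the family in the layer after $j$. Then $j$ has the key of $u$ or of the parent of $u$. At most one node has this key. If it is a witness, it has no witness children, and otherwise it has at most two. So at most two witnesses qualify, and $j$ lies in at most three footprints in all. □

### C. Proof of Proposition 4.4

The row sums of the Gram matrix are at most $2.53$. A pair $\{u,u'\}$ contributes

$$\tfrac1{256}(w_u^2+w_{u'}^2)+\tfrac{255}{256}(w_u+w_{u'})^2$$

to the quadratic form. A relay $v$, with member $a$ above it and pair $\{u,u'\}$ below it, contributes

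$$w_v^2+w_v(w_u+w_{u'})+\tfrac1{32}w_vw_a\ \ge\ \tfrac14w_v^2-\tfrac12(w_u+w_{u'})^2-\tfrac1{1024}w_a^2 .$$

Each member has at most two relays below it. The least eigenvalue is therefore at least $1/256-2/1024=1/512$.

Activate an anchor, and put the root pairs of the other $N$ trees on a stack. All further activations have sign $+1$. Write $h(j)=\max_Fs_j$ for the current $F$, and $t_l=2^{-l}$. A stack item is either a root pair, or a relay $v$ together with the pair below it. In the second case $h(v)\le t_l/2$, where $l$ is the depth of that pair.

Pop an item and apply the first rule that f its. Repeat until there are $N$ certificates.

- **(a)** If the item has a relay $v$, and a member $a$ of its pair has $h(a)>t_l$, activate $a$. Output $e_v-\frac12e_a$, with weight 2.

If (a) does not apply, both members have $h\le t_l$. Call them $a$ and $u$, with $h(a)\ge h(u)$.

- **(b)** If $l=L$, output $e_u$, with weight 3.
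- **(c)** Activate $a$. If a relay $v'$ below $u$ now has $h(v')>t_l/4$, activate one such relay. Output $e_u-\frac{255}{256}e_a-\frac1{64}e_{v'}$, with weight 3. If there is no such relay, push both relays below $u$, which is a branching.

On the final set $F$, the output of (a) has $\langle b,s\rangle\le0$, and that of (b) has $\langle b,s\rangle\le t_L$. In (c) we have $s_u\le s_a\le t_l$, so $\langle b,s\rangle\le(s_a-t_l)/256\le0$.

The active columns are orthonormal, and each $Xb$ is the residual of an inactive column after projection onto them. The outputs are therefore certificates of level $2^{-L}$.

The stack holds at most $N+L$ items. As in Supplement B, there are at most $N+L-1$ branchings, each using one activation. A certificate of weight $i$ uses at most $i-1$ activations. Including the anchor,

$$|J|\le1+(N+L-1)+(W-N)=W+L .$$

The items that produce certificates are the roots of disjoint subtrees. Each certificate is supported in its own subtree. So is its footprint, except that in (a) the footprint also contains the member above the relay. That member belongs to a branching item, and lies in none of these subtrees. Hence the images are orthogonal, and two footprints can meet only when two sibling relays both use rule (a). □

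### D. Proofs of Theorems 5.1 and 5.2

If $\Omega$ takes the value $+\infty$, its domain is a proper convex subset of $\mathbb R^d$, and so lies in a half-space. A suitable $w^*=\pm Re_j$ is arbitrarily far from that half-space. Since $X$ has full column rank, the error alternative then holds on the whole path. So assume that $\Omega$ is finite, and take its slope set from Proposition 3.2.

*Theorem 5.1.* Use the play of Proposition 4.2, with $r=e^{\rho^2k/500}$ and $t=(4/5)^N\le\frac54e^{-\rho^2k/323}$. For large $\rho^2k$ we have $rt\le10^{-3}$ and $N\ge0.99\rho^2k/72$. Take $w^*$ from Corollary 3.3.

The images of the certificates are orthogonal, so the certificates fire independently. By Hoeffding's inequality, at least $0.45N$ of them fire, except with probability $e^{-0.004N}$. The condition on the anchor fails with probability at most $e^{-r^2/2}$.

Outside these two events, every path point with error at most $r$ has at least $0.45N/3$ false groups. It has at most $k$ true groups, so

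$$\mathrm{FDP}\ge\frac{0.15N}{k+0.15N}\ge\frac{0.99\rho^2}{481}>\frac{\rho^2}{500}.\qquad\square$$

*Theorem 5.2.* We have $d\le(N+1)4^{L+1}\le2^{k/10}$ for large $k$, and the condition number is at most $2.53\cdot512<1300$. Use the play of Proposition 4.4 and $r=e^{k/60}$. For large $k$ we have $r2^{-L}\le10^{-3}$. Since $2N\le W\le3N$, also

$$|J|\le W+L\le1.06\,W\le k .$$

Take $w^*$ from Corollary 3.3. Group the certificates into classes of one or two, according to whether their footprints meet. Say that a class fires if one of its certificates does. Classes fire independently and have disjoint footprints.

A single certificate has weight at most 3 and fires with probability above $0.496$. A couple has weight 4 and fires with probability above $0.74$. So the expected number of classes that fire is at least $0.165W$. By Hoeffding's inequality, at least $0.16W$ fire, except with probability $e^{-ck}$. If the condition on the anchor also holds, every path point with error at most $r$ has

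$$\mathrm{FDP}\ge\frac{0.16}{0.16+1.06}>\frac18 .\qquad\square$$

### E. Proof of Theorem 5.3

With probability at least $1-\alpha$, we have $\max_g\|X_g^\top\varepsilon\|_2\le\tau=\eta\lambda$. Work on this event. Let $S=\mathrm{act}(w^*)$ and $u=(w^*-\hat w)/\lambda$. Optimality gives

$$X^\top Xu=z:=s-X^\top\varepsilon/\lambda,$$

where $\|s_g\|_2\le1$ for all $g$, and $s_g=\hat w_g/\|\hat w_g\|_2$ for selected groups.

For $g\notin S$ we have $\langle z_g,u_g\rangle\le0$. Hence

$$(1-\rho)\|u\|_2^2\le\|Xu\|_2^2=\langle z,u\rangle\le2\sqrt k\,\|u\|_2 .$$

This gives the error bound. It also gives $\|\hat w-w^*\|_2<\beta$, so $U=\mathrm{act}(\hat w)$ contains $S$.

Let $T=U\setminus S$, and restrict all vectors to $U$, which contains $\mathrm{act}(u)$. Then $\|z-u\|_2\le\rho\|u\|_2$. So the angle between $z$ and $u$ is acute with sine at most $\rho$, and $z$ is within $\rho\|z\|_2$ of the ray $\mathbb R_+u$.

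That ray lies in $\{v:\langle v_T,s_T\rangle\le0\}$, which is at distance $\sqrt{|T|}$ from $s$. Since $\|s-z\|_2\le\eta\sqrt{|U|}$,

$$\sqrt{|T|}\le\big(\eta+\rho(1+\eta)\big)\sqrt{|U|}\le(\rho+2\eta)\sqrt{|U|}.\qquad\square$$

### F. Proof of Theorem 5.4

Let $S=\mathrm{act}(w^*)$. By Gaussian concentration and a union bound, with probability at least $1-\alpha/3-(e^{\alpha/3}-1)\ge1-\alpha$,

$$\|P_S\varepsilon\|_2\le\tau\sqrt k,\qquad \|(P_{S\cup T}-P_S)\varepsilon\|_2\le\tau\sqrt{|T|}\quad\text{for all }T\subseteq S^c .$$

Work on this event. Let $v$ be the projection of $P_Sy$ onto

$$\{v=P_Sv:\ \|P_Iv\|_2^2\le\lambda^2f(|I|)\text{ for all nonempty }I\subseteq S\}.$$

By the KKT conditions, $P_Sy-v=\sum_I\mu_IP_Iv$, where $\mu_I\ge0$ and only tight constraints contribute. Define $\tilde w$, supported in $S$, by $X\tilde w=P_Sy-v$. Its residual is $z=y-X\tilde w=v+(\varepsilon-P_S\varepsilon)$. The decomposition of $P_Sy-v$ gives $\langle z,X\tilde w\rangle\ge\lambda\Omega_{\mathcal W}(\tilde w)$.

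It remains to prove

$$\|P_Az\|_2^2\le\lambda^2f(|A|)\qquad\text{for all }A.\tag{2}$$

Indeed, (2) gives $\langle z,Xw\rangle\le\lambda\Omega_{\mathcal W}(w)$ for every $w$. Then $X^\top z\in\lambda\,\partial\Omega_{\mathcal W}(\tilde w)$, so $\tilde w$ is the unique minimizer of (1).

For $A\subseteq S$, (2) holds by construction. Otherwise put $I=A\cap S$, $i=|I|$, $a=|A\setminus S|\ge1$ and $x=\|P_Iv\|_2^2\le\lambda^2f(i)$.

We use Wielandt's inequality [21]. If a symmetric matrix $G$ has its spectrum in $[1-\rho,1+\rho]$ and $u\perp u'$, then

$$|u^\top Gu'|\le\rho\,(u^\top Gu)^{1/2}(u'^\top Gu')^{1/2}.$$

Apply it to the Schur complement of the block $I$ in $X^\top X$, whose spectrum lies in the same interval. This gives $\|(P_A-P_I)v\|_2\le\rho\|v-P_Iv\|_2$. Also

$$\|P_A(\varepsilon-P_S\varepsilon)\|_2=\|P_A(P_{A\cup S}-P_S)\varepsilon\|_2\le\tau\sqrt a .$$

Put $\kappa=1-\gamma$, so that $\lambda^2\gamma^k=\tau^2\kappa/(\kappa-\rho^2)$. Using Cauchy–Schwarz, and then $\kappa\,(f(k)-f(i))=\gamma^i-\gamma^k$,

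$$\begin{aligned}
\|P_Az\|_2^2&\le x+\Big(\rho\sqrt{\lambda^2f(k)-x}+\tau\sqrt a\Big)^2\\
&\le x+\kappa\big(\lambda^2f(k)-x\big)+\lambda^2\gamma^ka\\
&\le\lambda^2\big(f(i)+\gamma^i+(a-1)\gamma^k\big)\le\lambda^2f(i+a).
\end{aligned}$$

This proves (2), so no false group is selected.

Finally, $X(\tilde w-w^*)=P_S\varepsilon-v$, and

$$\|v\|_2^2\le\lambda^2f(k)\le\lambda^2/\kappa\le e\,(k+1)\,\tau^2(1-\rho^2)^{-k-1}.$$

The error bound follows because $1+\sqrt{2e}<4$. □
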